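# Bugs Forced by Function Specifications: Lower Bounds and a Dichotomy for Compositional Incorrectness Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compositional symbolic execution engine of Lööw et al. executes a library call using only the callee's specification. It supports both verification and true bug-finding, and the two modes differ in asking for validity or for satisfiability. We show that this symmetry does not extend to completeness.

Say that specifications *force* a bug in a client if the client can fail under every implementation that satisfies them. For loop-free clients with at most two calls per path, recognising forced bugs is Π⁰₃-complete. This holds for one fixed predicate-free specification if clients may deallocate. It also holds for an exact specification of list length, even when the question is the validity of a single incorrectness triple. Hence every sound analyser that sees only the specifications misses forced bugs, whatever finite annotations it is given.

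We then classify the linear-arithmetic specifications of fixed-size numeric records that do not depend on the record's address, for loop-free arithmetic clients that do not deallocate. If consistent specifications of this kind admit a least behaviour, the problem is NP-complete, and the existing engine becomes complete once the specifications are rewritten. Otherwise the problem is Π⁰₃-complete. It is decidable which case holds. In the same setting, clients with one call per path are always decidable, and verification is always in coNP.

## 1 Introduction

A compositional analyser replaces the body of a called function by a specification. For verification, it uses over-approximate (OX) specifications from separation logic (SL), which limit what a call may do. For true bug-finding, it uses under-approximate (UX) specifications from incorrectness separation logic (ISL) [18, 19], which guarantee that certain results can occur. Exact specifications [15] do both.

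Lööw et al. [13] give one compositional symbolic execution (CSE) engine for both tasks. Its calls are built from consume and produce operations that obey an axiomatic interface. Their implementation of these operations tests validity in OX mode and satisfiability in UX mode. The specifications may come from any source, and the soundness theorem quantifies over all implementations that satisfy them. Later work extends this theory to other memory models, to modular engines and to SMT solvers [14, 1, 21].

We ask how far such an engine can be improved. An analyser that knows only the specifications may soundly report a bug precisely when the client can fail under every implementation. We call such a bug *forced*. Could better consume and produce operations, more lemmas or a stronger solver find all forced bugs? Clients with loops make the question uninteresting, so we consider only loop-free clients. Our contributions are:

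1. *A lower bound without predicates.* For one fixed specification of a single cell, recognising forced bugs is Π⁰₃-complete for clients that may deallocate and make at most two calls per path (Thm. 6).
2. *A lower bound for ISL validity.* For an exact specification of list length, it is Π⁰₃-complete whether an ISL triple about such a client follows from the specification. These clients need no deallocation and call only within the precondition. With three calls, the problem is coNEXP-hard even if clients guess only bits (Thm. 7).
3. *A dichotomy.* For every fixed consistent context of address-independent, linear-arithmetic record specifications, and arithmetic clients without deallocation, the problem is either NP-complete or Π⁰₃-complete. The criterion is decidable, and in the first case we make the engine of [13] complete (Thm. 10).
4. *The limits of the lower bound.* In the setting of the dichotomy, one call per path is decidable, and verification is in coNP for any number of calls (Thms. 12 and 13).

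A Π⁰₃-complete set is not recursively enumerable, even with an oracle for the halting problem. The lower bounds therefore apply to every algorithm that checks finite annotations or proofs, whether or not it follows the consume-produce design. They do not apply to an analyser that reads the library's code.

## 2 Overview: Forced Bugs

The table summarises the results. Record contexts and arithmetic clients are defined in §6.1, and a *k-call* client makes at most k calls on each path.

| Specifications | Clients | Forced bugs |
|---|---|---|
| One predicate-free specification | 2-call, with `free` | Π⁰₃-complete |
| List length | 2-call | Π⁰₃-complete |
| List length | 3-call, guessing only bits | coNEXP-hard |
| Determinate record context | Arithmetic | NP-complete |
| Any other consistent record context | Arithmetic, 2-call | Π⁰₃-complete |
| Any record context | Arithmetic, 1-call | Decidable |

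### 2.1 Choices Left to the Library

An SL specification bounds a library's behaviour from above, so verification can assume the most permissive library. An ISL specification bounds it from below, but there need not be a least permissive library. The library then has choices to make, and a client may be able to exploit each of them.

**Example.** Consider the exact specification (x ↦ 0) f(x) (x ↦ 0 ⋆ ret = 0) and the client

```
x := new(1);
choose { [x] := 1; r := f(x); assume(r = 0); fail }
or     { free(x);  r := f(x) }
```

Some execution of f realises the specification. If it never touches the cell, the first branch can fail. If it does, the second branch can fail with a use after free. So the bug is forced, although neither branch is forced alone.

### 2.2 Comparing Two Choices

The library makes such choices at infinitely many inputs, and one call cannot see the inputs of another. A client with two calls can therefore test whether the choices fit together.

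**Example.** Let cell(x) ≜ ∃v. x ↦ v ⋆ v ∈ Nat. The exact specification

Γ_cell: (cell(x)) g(x) (cell(x) ⋆ ret = 0)

is satisfied by a function that does nothing. Let Step(v, w) say that v ≥ 2 and that w is the Collatz successor of v. Consider

```
x := new(1); v := nondet; w := nondet;
[x] := v; r := g(x); i := [x];
[x] := w; r := g(x); j := [x];
assume(i ≥ 1 ∧ j = i + 1 ∧ ¬Step(v, w)); fail
```

The UX half of the specification makes the library choose, for each i, an old value cᵢ that can become i. The client fails unless c₁, c₂, … is an infinite Step-chain. This bug is forced if and only if the Collatz conjecture is true (§5.3).

## 3 Programming Language and Specifications

**Language.** We use the language of [13, §3 and App. A]. A heap maps finitely many natural-number addresses to values or to a marker for freed cells. The commands are:

- assignment, lookup `x := [E]`, mutation `[E] := E′` and `free(E)`;
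- `x := nondet`, which chooses any natural number;
- `x := new(m)`, which chooses any m consecutive addresses outside the heap's domain;
- `error(E)`, and `assume(E)`, which cuts the executions where E is false;
- sequencing, conditionals and calls to possibly recursive functions.

An execution ends in *ok*, in *err* (an explicit error, an evaluation or type error, or a use after free), or in *miss* (an access outside the heap's domain). It *fails* if it ends in *err*. We use four standard properties.

- **(F1)** The domain of the heap never shrinks, and freed cells stay freed.
- **(F2)** *UX frame.* An execution that does not miss remains an execution when a heap disjoint from its final heap is added throughout.
- **(F3)** *OX frame.* If no execution from h misses, every execution from h ⊎ h′ is an execution from h with h′ added unchanged.
- **(F4)** Executions are finite derivations and can be enumerated. Every total computable function on ℕ has a deterministic, terminating implementation that does not use the heap.

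**Function Specifications.** We omit the conjuncts that bind parameters to logical variables. Our library specifications have only success postconditions. For every interpretation of the logical variables:

- {P} f {Q} requires every execution from a model of P to end in *ok*, in a model of Q;
- [P] f [Q] requires every heap and return value satisfying Q to be the result of a successful execution from some model of P;
- the exact specification (P) f (Q) requires both.

A *context* Γ is a finite set of specifications. An *implementation* γ is a finite set of function definitions, and γ ⊨ Γ means that it satisfies all of Γ.

In [13], validity is phrased through internal specifications of function bodies. That definition implies ours. Conversely, wrap each function in one that calls it, saves the result in a variable r, sets the parameters to null and returns r. Its internal postcondition is Q with r for ret and with null parameters. The two definitions therefore allow the same behaviours of calls.

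**Clients.** A *client* is a command that calls only functions specified in Γ, with the right numbers of arguments. It has finitely many paths, since the language has no loop command. We write `fail` for `error(0)`, and `choose … or …` for a conditional on a guessed number.

Our constructions use `assume(χ)` for arbitrary Presburger formulas χ. This is an abbreviation: χ is effectively equivalent to an existential formula, whose witnesses the client guesses.

**Definition 1 (Forced bug).** Γ *forces a bug* in C from a heap H if, for every γ ⊨ Γ, some execution of C from H fails. Unless stated otherwise, H is empty.

## 4 Lower Bounds: Core Reduction

All our contexts fall under the following upper bound.

**Lemma 2.** If satisfaction of the assertions in Γ is decidable, then whether Γ forces a bug in C from H is in Π⁰₃. The same holds if the final heap and the error value are prescribed.

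*Proof.* By (F4), γ ⊨ Γ is a Π⁰₂ statement about the finite text γ. The existence of a suitable failing execution is Σ⁰₁. Quantifying the implication over all γ gives Π⁰₃. ∎

A *linear system* S consists of Presburger formulas Init(n), Edge(n, n′) and Bad(n). An *invariant* of S is a set I ⊆ ℕ that contains Init, is closed under Edge and is disjoint from Bad.

**Lemma 3.** It is Π⁰₃-hard to determine whether a linear system has no decidable invariant.

This is a version of classical results on recursive separability [20, 4]. App. A gives a full proof.

**Definition 4 (Switch).** A *switch* for Γ on H consists of 2-call clients T₁, T₂, T₃ with natural-number inputs n and n′. Given I ⊆ ℕ, consider the conditions

c₁: n′ ∉ I,  c₂: n ∈ I and n′ ∉ I,  c₃: n ∈ I.

We require:

- **(S1)** For every γ ⊨ Γ there is a decidable I such that each Tᵢ can fail from H whenever cᵢ holds.
- **(S2)** For every decidable I there is a γ_I ⊨ Γ under which each Tᵢ can fail from H only if cᵢ holds.

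We always build a switch from two commands with one call each:

T₁ = Trap(n′),  T₂ = Pass(n); Trap(n′),  T₃ = Pass(n); `fail`.

**Lemma 5.** If Γ has a switch on H, then recognising the bugs that Γ forces from H is Π⁰₃-hard for 2-call clients.

*Proof.* Given a linear system S, form the client

```
n := nondet; n′ := nondet;
choose { assume(Init(n′));    T₁ }
or     { assume(Edge(n, n′)); T₂ }
or     { assume(Bad(n));      T₃ }
```

A set I is not an invariant exactly when, for some n, n′ and i, both cᵢ and the guard of branch i hold.

Suppose S has no decidable invariant. For every γ ⊨ Γ, the set from (S1) is then not an invariant, so the client can fail. If instead I is a decidable invariant, the client cannot fail under γ_I. Now apply Lemma 3. ∎

## 5 Lower Bounds: Three Specifications

### 5.1 A Predicate-free Specification

Let Γ₀ consist of (x ↦ 0) f(x) (x ↦ 0 ⋆ ret = 0).

**Theorem 6.** Recognising the bugs that Γ₀ forces in 2-call clients, which may use `free`, is Π⁰₃-complete. The same holds for the ISL half of the specification alone.

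*Proof.* By Lemmas 2 and 5, it suffices to show that these commands form a switch:

```
Pass(n):  x := new(1); assume(x = n); [x] := 1; r := f(x); assume(r = 0)
Trap(n):  x := new(1); assume(x = n); free(x);  r := f(x)
```

*(S1).* Let γ satisfy the ISL half. For each n, there is an execution of f(n) from {n ↦ 0} to {n ↦ 0} that returns 0. Find the first one by enumeration, and put n in I if it performs no lookup or mutation. The search always terminates, so I is decidable. By (F1), the execution neither allocates a cell nor frees one.

If n ∈ I, the execution can be replayed on any heap, so Pass(n) can finish. If n ∉ I, its first heap access is at address n, and the preceding steps can be replayed on any heap. If n has been freed, that access fails, so Trap(n) can fail. Under c₂ we have n ≠ n′, so both allocations in T₂ are possible.

*(S2).* Let γ_I implement f(x) by returning 0 if x ∈ I, and returning the contents of x otherwise. This satisfies the exact specification. Pass(n) never fails, and it finishes only if n ∈ I. Trap(n) fails only if n ∉ I. ∎

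### 5.2 List Length

In Thm. 6, the way in which the client fails depends on the implementation. The specification-synthesis theorem of [13, §8.3] concerns a stronger conclusion: one ISL triple that is valid for all implementations. We now show that this notion is equally hard.

Take the usual predicate for lists of numbers and the corresponding exact specification of length:

list(x; vs) ≜ (x = null ⋆ vs = []) ∨ (∃v, x′, vs′. x ↦ v, x′ ⋆ v ∈ Nat ⋆ list(x′; vs′) ⋆ vs = v : vs′)

Γ_len: (list(x; vs)) len(x) (list(x; vs) ⋆ ret = |vs|).

Let H be the heap with zeros at addresses 0, …, 5. Call a client C *valid* if, under every γ ⊨ Γ_len, it has an execution from H that ends in `error(0)` with heap H. For a function c with body C, this says

Γ_len ⊨ [H] c() [err: H ⋆ err = ["Error", 0]].

**Theorem 7.**

1. Validity is Π⁰₃-complete for 2-call clients.
2. Validity is coNEXP-hard for 3-call clients in which every guessed value is a bit.

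Both claims also hold for forcing a bug from H. The hard clients do not allocate or deallocate, and every call they make satisfies its precondition. Both lower bounds persist if implementations must be deterministic and terminate on all lists.

*Proof.* Let h₁(n) represent the list [n, 0, 0] with nodes at addresses 0, 2, 4, in that order. Let h₀(n) represent the same list with nodes at 0, 4, 2. Define

```
Probe_b(n):  overwrite cells 0..5 with h_b(n);
             r := len(0); p := [1]; assume(p = 2)
```

In this proof, `fail` restores H before raising its error. By the SL specification and (F1), each call leaves the same six cells allocated, so the next probe can overwrite them.

*From implementations to sets.* Let γ ⊨ Γ_len. The heap h₁(n), with result 3, satisfies the postcondition. It is therefore reached from some model of list(0; [n, 0, 0]). That model has six cells, so by (F1) its domain is {0, …, 5}. Its first node occupies 0 and 1, and the other two must occupy {2, 3} and {4, 5}. Hence the model is h₀(n) or h₁(n).

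Search for such an execution, and put n in I if the first one found starts from h₁(n). Then I is decidable. Probe₁(n) can finish if n ∈ I, and Probe₀(n) can finish if n ∉ I.

*From sets to implementations.* Let I be decidable. The implementation γ_I counts the nodes and returns the count. In addition, if there are exactly three nodes and the first value is outside I, it relinks the last two nodes in the opposite order and exchanges their values.

For each x and vs, this is an involution on the models of list(x; vs), so γ_I ⊨ Γ_len. It is deterministic and terminates on all lists. Under γ_I, probes never fail. Probe₁(n) finishes only if n ∈ I, and Probe₀(n) only if n ∉ I.

*Claim 1.* Take Pass(n) = Probe₁(n) and Trap(n) = Probe₀(n); `fail`. We have just proved (S1) and (S2). The failing executions supplied by (S1) end in `error(0)` with heap H. So the clients of Lemma 5 are valid exactly when their bugs are forced. Lemma 2 gives the upper bound.

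*Claim 2.* The following problem is NEXP-complete [2]. Given a Boolean formula B, is there an F : {0,1}ˢ → {0,1} such that

B(z, n₁, n₂, n₃, F(n₁), F(n₂), F(n₃))

holds for all bit strings z, n₁, n₂, n₃ of the given lengths?

The client guesses these strings and three bits b₁, b₂, b₃, and assumes ¬B(z, n₁, n₂, n₃, b₁, b₂, b₃). It then runs Probe_bᵢ(nᵢ) for i = 1, 2, 3, reading each nᵢ in binary, and executes `fail`. This client has polynomial size.

If F exists, the client cannot fail under γ_I for I = F⁻¹(1). If F does not exist, take any γ ⊨ Γ_len and its set I. The indicator function of I violates B somewhere, and the client can reach `fail` by guessing that violation. ∎

Claim 2 shows that bounding the data does not bring the problem down to a satisfiability query of polynomial size. Indeed, coNEXP ⊆ NP would give NEXP = EXP = NP, contradicting the nondeterministic time hierarchy.

### 5.3 Libraries with Oracles

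Condition (S1) uses the fact that libraries are programs. Non-enumerability does not depend on this.

**Theorem 8.** From a counter machine M, one can compute a 2-call client with the following properties.

1. If M halts on every input, the client can fail under every implementation of Γ_cell, even one that consults an arbitrary oracle.
2. Otherwise, it cannot fail under some deterministic, oracle-free implementation that terminates on the precondition.

Hence forcing is Π⁰₂-hard for every class of implementations between these two.

*Proof.* Use the client of §2.2, with the final assumption replaced by

i ≥ 1 ∧ j = i + 1 ∧ ((i = 1 ∧ ¬Start(v)) ∨ ¬Step(v, w)).

A *chain* is an infinite sequence c₁, c₂, … with Start(c₁) and Step(cᵢ, cᵢ₊₁) for all i.

Suppose there is no chain, and fix an implementation. For each i ≥ 1, choose cᵢ such that g(0) can turn {0 ↦ cᵢ} into {0 ↦ i}. This sequence violates one of the chain conditions. The client fails by allocating address 0 and guessing the corresponding pair cᵢ, cᵢ₊₁.

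Suppose there is a computable chain. Let g replace the value v either by 0 or by any i ≥ 1 with cᵢ = v. Every number is a possible result, so this satisfies Γ_cell. The final assumption never holds.

If the chain is positive and strictly increasing, g can instead search deterministically for the unique such i, and write 0 if there is none. It then terminates, and every number is still a possible result.

Now let Start and Step describe the initial configurations and steps of M, coded as in App. A. A chain exists exactly when M diverges on some input. Every chain is computable, positive and strictly increasing. Finally, halting on all inputs is Π⁰₂-complete [20]. ∎

Taking Start to be true and Step to be the Collatz relation proves the claim of §2.2.

## 6 Record Specifications: A Dichotomy

### 6.1 Records, Demands and Behaviours

In a *record context*, each function f takes an address x and a tuple a of arguments, and has a fixed record size m ≥ 1. It has finitely many SL and ISL specifications, each of the form

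⟨∃y. x ↦ y ⋆ φ(a, g, y)⟩ f(x, a) ⟨∃z. x ↦ z ⋆ ψ(a, g, z, ret)⟩.

Here y and z are m-tuples stored in consecutive cells, and g is a tuple of logical variables shared by the two assertions. The formulas φ and ψ are Presburger formulas that do not mention x. All variables range over ℕ, with the typing conjuncts left implicit. In the syntax of [13], the precondition would be named by a non-recursive predicate.

An *arithmetic client* assigns its variables before use and computes only with natural numbers, using addition, multiplication by constants and Boolean combinations of comparisons. It may use every command except `free`. Each allocation has a constant size, written in unary, and is followed by zeroing the new cells.

The SL specifications of f determine the transitions that are allowed:

Max_f(a, y, z, r) ≜ ⋀ ∀g. φ(a, g, y) ⇒ ψ(a, g, z, r),

where the conjunction ranges over those specifications.

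The ISL specifications determine what is required. For each of them, and each g with ψ(a, g, z, r), call the set

{ y : φ(a, g, y) and Max_f(a, y, z, r) }

a *demand* of f at (a, z, r).

A *behaviour* R gives each f a set R_f of tuples (x, a, y, z, r). It is *admissible* if:

- all these tuples satisfy Max_f;
- for every x and every demand D at (a, z, r), some y ∈ D has (x, a, y, z, r) ∈ R_f.

The behaviour R^γ of an implementation consists of the tuples for which f(x, a) can turn the heap x ↦ y into x ↦ z and return r.

**Lemma 9 (Realisation).**

1. If γ ⊨ Γ, then R^γ is admissible and recursively enumerable.
2. Every decidable admissible R has an implementation γ_R ⊨ Γ whose calls act as follows on numeric arguments and heaps. A call misses if its record is not fully allocated. Otherwise, its terminating executions are exactly the successful updates of the record listed in R.
3. If R is as in (2) and R ⊆ R^γ, every arithmetic client that can fail under γ_R can fail under γ.

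The proof is in App. B.1. In particular, Γ has an implementation exactly when no demand is empty, since Max is then admissible. We call such a context *consistent*.

We call Γ *determinate* if every demand contains an element y such that {y} is itself a demand of the same function at the same point. Consistency and determinacy are Presburger sentences, so both are decidable.

### 6.2 The Dichotomy

**Theorem 10.** Fix a consistent record context Γ, and consider arithmetic clients.

1. If Γ is determinate, it has a least admissible behaviour, and recognising forced bugs is NP-complete. Moreover, one can compute a predicate-free ISL context Γ*, satisfied by every implementation of Γ, with this property: the UX engine of [13], run with Γ*, has an *err* path with a satisfiable path condition exactly when Γ forces a bug.
2. Otherwise, Γ has no least admissible behaviour, and recognising forced bugs is Π⁰₃-complete, already for 2-call clients.

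**Example.** A precondition is *strictly exact* if it has at most one heap for each interpretation of its variables. If all ISL preconditions of a consistent record context are strictly exact, all demands are singletons, so the context is determinate. Strict exactness, which [13] uses as a condition for folding predicates, is thus sufficient for completeness here. The context Γ₀ is of this kind, so Thm. 6 shows that part 1 fails for clients that deallocate.

**Example.** Let bit(x) ≜ x ↦ 0 ∨ x ↦ 1. For (bit(x)) g(x) (bit(x) ⋆ ret = 0), every demand is {0, 1}. One hidden bit is therefore enough for Π⁰₃-completeness. Adding {x ↦ v} g(x) {x ↦ v ⋆ ret = 0} makes the context determinate.

Part 1 uses the behaviour formed by the singleton demands, and is proved in App. B.2. For part 2, we must extract a binary choice from an arbitrary, possibly infinite, family of demands.

**Lemma 11 (Splitting).** Suppose Γ is consistent and not determinate. Then there are a function f, a point (a, z, r) and Presburger sets A₀, A₁ ⊆ ℕᵐ such that A₀ ∪ A₁ contains a demand of f at this point, but neither A₀ nor A₁ does.

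*Proof.* Fix f, a point and a demand D that contains no singleton demand. All demands below are at this point.

Suppose first that D contains a finite demand, and take one of least cardinality. It has at least two elements. Any partition of it into two nonempty parts gives A₀ and A₁.

Now suppose that every demand contained in D is infinite. Index the demands as D_g, including the number of the specification in g. The set {(g, y) : y ∈ D_g} is Presburger-definable. By [8], it is a finite union of linear sets c + ℕp₁ + … + ℕp_k. Choose M larger than every coordinate of every period pⱼ that occurs.

Let D_g be infinite. Then one of the linear sets has infinitely many points with first component g. Among these points, the coefficients of the periods with nonzero first component are bounded. So that linear set has a period (0, p) with p ≠ 0. Consequently D_g contains two points y and y + p, which are not congruent modulo M.

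Partition D into its finitely many residue classes modulo M. By the previous paragraph, no class contains a demand, while their union D does. Add the classes one at a time until the union first contains a demand. Let A₁ be the last class added, and let A₀ be the union of the earlier ones. ∎

*Proof of Thm. 10(2).* Take f, (a, z, r), A₀ and A₁ from Lemma 11. Delete from Max the tuples (x, a, y, z, r) of f with y ∈ A₀, or alternatively those with y ∈ A₁. Both behaviours are admissible, but their intersection misses a demand. So there is no least admissible behaviour.

For hardness, define

```
Probe_b(n):  x := new(m); assume(x = m·n);
             guess y; assume(y ∈ A_b); write y into the record at x;
             r′ := f(x, a); read the record into z′;
             assume(z′ = z ∧ r′ = r)
```

Take Pass(n) = Probe₁(n) and Trap(n) = Probe₀(n); `fail`.

*(S1).* Let γ ⊨ Γ. For every n, R^γ_f contains a tuple (mn, a, y, z, r) with y ∈ A₀ ∪ A₁. Find the first by enumeration, and put n in I if y ∈ A₁. Then I is decidable. Probe₁(n) can finish if n ∈ I, and Probe₀(n) can finish if n ∉ I. Distinct n and n′ use disjoint records, so the two executions compose by (F2).

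*(S2).* Given a decidable I, delete from Max the tuples (mn, a, y, z, r) of f such that

(n ∈ I and y ∈ A₀) or (n ∉ I and y ∈ A₁).

The resulting behaviour R is decidable. It is admissible because neither A₀ nor A₁ contains a demand. Under γ_R, probes never fail. Probe₁(n) finishes only if n ∈ I, and Probe₀(n) only if n ∉ I.

Lemmas 2 and 5 complete the proof. ∎

## 7 Analysis Applications

We finish with two analyses that can be made complete for every record context.

### 7.1 Bug-finding with One Call

**Theorem 12.** Given a record context Γ and a 1-call arithmetic client, it is decidable whether Γ forces a bug.

*Proof.* An inconsistent context forces every bug, so assume that Γ is consistent. Let B_f be the set of tuples (x, a, y, z, r) for which the client can:

- reach a call f(x, a) with the record allocated and holding y; and
- go on to fail if the call changes the record to z and returns r.

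The client has finitely many paths and allocates boundedly many cells, so B_f is effectively Presburger-definable.

We claim that the bug is forced exactly when the client can fail without making a call, or there are f, x and a demand D at some (a, z, r) such that

(x, a, y, z, r) ∈ B_f for all y ∈ D.

In the latter case, every R^γ meets B, and (F2) gives a failing execution. If neither condition holds, Max ∖ B is decidable and admissible, and the client cannot fail under its realisation. Both conditions are Presburger sentences. ∎

The complete test has a universal quantifier over the contents hidden by the precondition. Thm. 10(2) shows that, for a context that is not determinate, no effective test extends it to two calls.

### 7.2 Verification

Call a client *safe* if none of its executions, under any γ ⊨ Γ, ends in *err* or *miss*.

**Theorem 13.** For every fixed consistent record context, safety of arithmetic clients is in coNP.

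The proof, in App. B.3, is the familiar one: there is always a most permissive implementation, so it suffices to check that one. By Thm. 10, bug-finding has a corresponding least behaviour exactly when the context is determinate.

## 8 Related Work

**Compositional Symbolic Execution.** We use the language, specifications and notion of validity of [13]. Its successors [14, 1, 21] prove soundness for richer engines. We know of no earlier lower bound or completeness classification for bugs that follow from ISL specifications. Abstract exact specifications of list functions, including length, were introduced by Maksimović et al. [15]. They observe that UX specifications can hide information. Thms. 7 and 10 determine a computational cost of doing so.

**Completeness of Incorrectness Logics.** Completeness or relative completeness is known for incorrectness logic [18], for ISL [12] and for the concurrent logic Mizzle [17]. These results concern a program whose code is given. Our question has library specifications as hypotheses and quantifies over the code. On the OX side, the use of a most permissive implementation is standard; see the best local actions of Calcagno, O'Hearn and Yang [7].

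**Reasoning about Unknown Components.** The closest earlier idea is Godefroid's higher-order test generation [10], which asks for a test input under every interpretation of an unknown function. Black boxes with separate inputs also give rise to dependency-quantified Boolean formulas in circuit verification [9], and Thm. 7(2) is a reduction in that style. An ISL triple resembles a backward must-transition [3], and our demands resemble disjunctive must-transitions [11]. Bruns and Godefroid [6] study the related gap between compositional three-valued evaluation and quantification over all completions. Our contribution is to show that this difficulty arises from fixed, ordinary heap specifications, and to classify when it arises for record contexts.

**Computable Invariants.** Blass and Gurevich [4] exhibit correct programs with no decidable invariant. Lemma 3 combines this phenomenon with standard index-set arguments [20], and we claim no novelty for it.

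## 9 Conclusions

Switching from validity to satisfiability turns a verifier into a sound bug-finder, but no improvement of the engine can make it complete for arbitrary specifications. Two calls suffice to make the forced bugs Π⁰₃-complete. For record contexts and arithmetic clients, a decidable criterion separates this case from the one where the existing engine, given suitable specifications, finds every forced bug. Our lower bounds also cover a linked structure and deallocating clients, but the classification does not. Extending it to those settings remains open.

## A Decidable Invariants: Proof of Lemma 3

Let Φⱼ be the j-th partial computable function and W_e the e-th recursively enumerable set. The set of e for which W_e is cofinite is Σ⁰₃-complete [20, Ch. IV]. From e, we compute a linear system that has a decidable invariant exactly when W_e is cofinite.

**Two Enumerable Sets.** For b ∈ {0, 1}, let E_b contain the pairs ⟨j, x⟩ with j ≤ x such that, for some s:

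- Φⱼ(⟨j, x⟩) halts with output b in exactly s steps; and
- x has not entered W_e within s steps.

These sets are disjoint and recursively enumerable, uniformly in e. A *selector* is a computable σ : ℕ → {0, 1} with k ∉ E_σ(k) for every k.

Suppose W_e is cofinite. Then all but finitely many pairs with j ≤ x have x ∈ W_e. For these pairs, membership in E₀ is settled by the time x enters W_e. So E₀ is decidable, and its indicator function is a selector.

Suppose W_e is not cofinite, and let σ = Φⱼ be total with values in {0, 1}. Choose x ≥ j outside W_e. Then k = ⟨j, x⟩ lies in E_σ(k), so σ is not a selector.

Thus a selector exists exactly when W_e is cofinite.

**Coding Counter Machines.** Construct deterministic counter machines M₀ and M₁ such that M_b halts exactly on E_b [16]. They use counters 1, …, d, take their input in counter 1, and start with zero in the others. Their control states are disjoint subsets of {0, …, K − 1}, and their start states are q₀ and q₁.

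Fix primes 2 = p₁ < … < p_d < p. For u ≥ 1, the *code* Ku + q represents the configuration with control state q in which counter i holds the exponent of pᵢ in u. An instruction multiplies u by some pᵢ, divides it by pᵢ, or tests divisibility by pᵢ. We additionally multiply u by p at every step. The resulting step relation Step_b is Presburger-definable, and every step strictly increases the code.

Call u ≥ 1 an *input* if none of p₂, …, p_d divides it, and let k(u) be its exponent of 2. For an input u, the run from the *start code* Ku + q_b halts exactly when k(u) ∈ E_b.

**The System.** Let Init be the halting codes of M₁, and let Bad be the halting codes of M₀. Let Edge(n, n′) hold in three cases:

- Step₁(n′, n);
- n = Ku + q₁ and n′ = Ku + q₀ for an input u;
- Step₀(n, n′).

So the system runs M₁ backwards, crosses to M₀ on the same input, and runs M₀ forwards.

**From Invariants to Selectors.** Let I be a decidable invariant. Put σ(k) = 0 if K·2ᵏ + q₁ ∈ I, and σ(k) = 1 otherwise.

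If σ(k) = 0, the whole run of M₀ from K·2ᵏ + q₀ lies in I. It cannot halt, so k ∉ E₀. If σ(k) = 1, the run of M₁ from K·2ᵏ + q₁ cannot halt, since following it backwards would put its start code in I. So k ∉ E₁. Hence σ is a selector.

**From Selectors to Invariants.** Let σ be a selector. Let J_b consist of all codes on the runs of M_b from Ku + q_b, for inputs u with σ(k(u)) = b. None of these runs halts. Each J_b is decidable: runs strictly increase, so it suffices to follow the finitely many start codes up to n until they pass n. Put

I = J₀ ∪ {codes of M₁ outside J₁}.

This set is decidable, contains Init and avoids Bad. It is closed under Step₀ because J₀ is. It is closed under reversed Step₁ because J₁ is closed under Step₁. Finally, let u be an input with Ku + q₁ ∈ I. Then σ(k(u)) = 0, so Ku + q₀ ∈ J₀. Hence I is an invariant. ∎

## B Record Specifications: Proofs

### B.1 Proof of Lemma 9

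1. The SL specifications give R^γ ⊆ Max. Consider a demand D at (a, z, r), arising from an ISL specification and a tuple g, and take any address x. The heap x ↦ z with result r satisfies the postcondition. So it is reached from some x ↦ y with φ(a, g, y). This transition satisfies Max, so y ∈ D. Enumerability follows from (F4).

2. The function reads its m cells into y and guesses z and r. It diverges if (x, a, y, z, r) ∉ R_f. Otherwise, it writes z and returns r. It has the stated executions. It satisfies the SL specifications because R ⊆ Max, and the ISL specifications because R meets every demand.

3. Under γ_R, the client's variables and cells hold numbers between calls, and no call fails. In a failing execution, each call therefore performs a transition of R on an allocated record. The same transition belongs to R^γ, and (F2) extends it to the client's whole heap. Replacing the calls one at a time gives a failing execution under γ. ∎

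### B.2 Proof of Theorem 10(1)

**The Least Behaviour.** Let L_f contain (x, a, y, z, r) when {y} is a demand of f at (a, z, r). Every admissible behaviour contains L, and determinacy says that L is admissible. It is Presburger-definable and hence decidable. By Lemma 9, a bug is forced exactly when the client can fail under γ_L.

**Complexity.** Fix an existential definition ∃w. λ_f(a, y, z, r, w) of each L_f, with λ_f quantifier-free. Given a client, guess a path to an `error` command. For each cell access on it, including those made by calls, guess which previously allocated cell is accessed.

Introduce a variable for every value assigned. Conjoin the following:

- the assignments, branch conditions and assumptions;
- the disjointness of allocations;
- the guessed equalities of addresses;
- one copy of λ_f for each call.

This formula has polynomial size. It is satisfiable exactly when the guesses describe a failing execution under γ_L. Existential Presburger arithmetic is in NP [5], so the problem is in NP. It is NP-hard because a client without calls can guess bits, assume a Boolean formula and fail.

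**The Engine.** Let Γ* contain, for each f, the specification

[x ↦ y] f(x, a) [∃z, w. x ↦ z ⋆ λ_f(a, y, z, ret, w)],

with the typing of all variables included in the postcondition. Every γ ⊨ Γ satisfies it, since L ⊆ R^γ.

The engine's core rules neither add nor lose executions [13, §4.2]. At a call, the consume operation of [13, §6] branches over all ways of matching the m addresses with cells of the symbolic heap, and binds y to their contents. A branch with an absent cell aborts, and is not an *err* path. On the other branches, produce puts back the cells with contents z and adds λ_f to the path condition.

The models of the successful branches are thus exactly the successful calls under γ_L. By induction on the client, the engine has an *err* path with a satisfiable path condition exactly when the client can fail under γ_L. ∎

### B.3 Proof of Theorem 13

Let Pre_f(a, y) say that φ(a, g, y) holds for some SL specification of f and some g. Modify γ_Max so that, after reading a record that violates Pre_f, a call may also raise an error. The resulting implementation γ_⊤ still satisfies Γ.

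Suppose the client errs or misses under some γ ⊨ Γ. Consider the calls in that execution, in order. As long as each call finds its record allocated and satisfying Pre_f, the SL specifications and (F3) show that it succeeds, changes only that record, and performs a transition of Max. So γ_⊤ can follow the execution.

At the first call where this condition does not hold, γ_⊤ can err or miss. If there is no such call, γ_⊤ follows the execution to the client's own error or miss. Hence the client is safe exactly when it is safe under γ_⊤.

Since Γ is fixed, Max_f and ¬Pre_f have fixed existential definitions. A miss is expressed by disequalities between the accessed address and the allocated ones. The construction in App. B.2 therefore puts the existence of an *err* or *miss* execution under γ_⊤ in NP. ∎
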